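# Minimax Regret of Quantum Non-Linear Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of quantum bandit optimization over smooth function classes with $d$ parameters. For this problem, Siam, Guan and Liu give the bound $O(d^2\log^{3/2}T\,\log(d\log T))$, which leaves out an initialization of about $\sqrt T$ queries. If those queries are charged, their guarantee is no better than the classical $\tilde O(\sqrt T)$. We propose the Q-NLB-OE algorithm, which improves both bounds under the same assumptions. After $o(\sqrt T)$ free queries, its regret is $O(d^{3/2}\log T\,\log(d\log T))$. With every query charged, its regret is $\tilde O(T^{d/(3d+2)})$, so the exponent is below $1/3$ in every dimension. We also prove lower bounds that match, up to logarithms, jointly in $d$, $T$ and the number of free queries. In particular, for well-conditioned classes and long horizons, the minimax regret without free queries is $\tilde\Theta(d^{7/6}T^{d/(3d+2)})$.

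## 1 Introduction

In non-linear bandit optimization, a learner maximizes an unknown function through a sequence of noisy experiments and pays for each suboptimal one. When the inputs are molecules or long lists of hyperparameters, their dimension can be too large for kernel methods. One remedy is to model the objective with $d$ parameters and seek guarantees that depend on $d$ rather than on the input dimension. Classically, this gives regret $\tilde O(\sqrt T)$ over $T$ rounds (Liu and Wang 2023).

Quantum reward oracles reduce the regret of linear bandits to $\mathrm{poly}\log T$ (Wan et al. 2023). Siam, Guan and Liu (2025) brought these oracles to the parametric setting. Their Q-NLB-UCB algorithm first runs a regression step for $\tilde O(\sqrt T)$ iterations and then linearizes the model at the resulting estimate. Their main theorem bounds the regret of the stages that follow the regression by $O(d^2\log^{3/2}T\log(d\log T))$.

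Is that bound the best possible? And since the regression also queries the objective, does any quantum advantage remain when the learner pays for it? We show that the bound can be improved, and that a polynomial advantage remains. We identify the size of that advantage.

**Contributions.** The table shows the main comparisons. Its second row suppresses factors that do not depend on $T$.

| Initialization | Siam et al. | This paper | Lower bound proved here |
|---|---|---|---|
| Free | $O(d^2\log^{3/2}T\log(d\log T))$ | $O(d^{3/2}\log T\log(d\log T))$ | $\tilde\Omega(d^{3/2})$ |
| Charged | $\tilde O(\sqrt T)$ | $\tilde O(T^{d/(3d+2)})$ | $\Omega(T^{d/(3d+2)})$ |

(1) Our algorithm, Quantum Non-Linear Bandit with Optimistic Elimination (Q-NLB-OE), attains both upper bounds (Theorem 3). To our knowledge, the second is the first bound below $\sqrt T$ under these assumptions that counts every query.

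(2) We determine the trade-off between free queries and regret, including its dependence on $d$ (Theorem 4). It follows that no algorithm has polylogarithmic regret under these assumptions once initialization is charged.

(3) We find the optimal exponent for each higher order of smoothness. For analytic models, such as sigmoid networks, we obtain polylogarithmic regret in fixed dimension with no initialization (Theorem 5).

**Technical Novelties.**

(1) A single linearization needs a very accurate, and therefore expensive, initial estimate. We stop the regression early and keep many linearizations. The regret spent on a wrong one is only $\tilde O(d^{3/2})$, however wrong it is.

(2) Our hard instances combine costly actions that reveal the parameter with nearly optimal actions that reveal almost nothing. To get the right power of $d$, we make the best action a random hash of half the parameters, and we show that a low-degree trigonometric polynomial cannot predict this hash.

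## 2 Related Work

**Classical Optimization.** The assumptions and the plan of regressing before linearizing come from Liu and Wang (2023). Lattimore, Szepesvári and Weisz (2020) analyzed design-based elimination under misspecification. They and Du et al. (2020) used nearly orthogonal vectors to amplify misspecification, a device we borrow. Our choice among local models draws on optimistic search (Munos 2011) and on discarding models whose promises fail (Pacchiano et al. 2020). Liu, Wang and Singh (2021) combine misspecified linear models on cells of the action space, whereas our cells lie in parameter space. Hou, Zhong and Tan (2026) study free exploration for classical multi-armed bandits.

**Quantum Optimization.** The oracle model is due to Wan et al. (2023). It has been extended to kernelized rewards (Dai et al. 2023; Hikima et al. 2024) and Lipschitz rewards (Yi, Kang and Li 2026). For linear rewards, Liu, Li and Lui (2026a) obtain $O(d^{3/2}\log T\log(dT))$ on finite action sets by elimination with small designs. For general action sets they prove the lower bound $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ (2026b); see also Senge (2026). With one exact linear model, our elimination routine is essentially theirs, and we claim nothing new in that case.

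These linear lower bounds are logarithmic in $T$, while ours are polynomial. We use the polynomial method (Beals et al. 2001), which Liu, Li and Lui (2026a) also apply to bandits, together with dimension counting (Farhi et al. 1999) and the hybrid argument (Bennett et al. 1997).

## 3 Preliminaries

### 3.1 Problem Statement

Each action $x\in\mathcal X$ has a reward $Y_x\in[0,1]$ with mean $f_0(x)$. Let $x^*$ maximize $f_0$, and put $f^*=f_0(x^*)$. The learner first makes up to $n$ *free* queries. Then, in each round $t=1,\dots,T$, it selects a classical action $x_t$ and makes at most one query to it. Its regret is
$$R_T=\sum_{t=1}^T\big(f^*-f_0(x_t)\big).$$
The usual bandit problem is the case $n=0$.

Throughout, $T\ge3$ and $\delta\in(0,1/2]$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|g\|_\nu^2=\mathbb E_{x\sim\nu}\,g(x)^2$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors. We count queries and do not restrict computation.

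### 3.2 Quantum Computation

**Reward Oracle.** A query to $x$ applies a unitary
$$\mathcal O_x:|0\rangle\mapsto\sum_y\sqrt{\Pr[Y_x=y]}\,|y\rangle|\psi_y\rangle$$
or its inverse. The learner may keep quantum memory and measure it adaptively. Our lower bounds also allow controlled queries, and they allow the free queries to be *superposed*, that is, to apply $\sum_x|x\rangle\langle x|\otimes\mathcal O_x^{\pm1}$. Our algorithms need no superposed queries.

**Lemma 1 (Mean estimation; Montanaro 2015).** For $\eta\in(0,1]$, a procedure $\mathsf{QME}(x,\eta,\delta)$ makes at most $C_1\eta^{-1}\log(1/\delta)$ queries to $x$, where $C_1$ is universal. With probability at least $1-\delta$, its output is within $\eta$ of $f_0(x)$.

### 3.3 Assumptions

The learner knows a family of functions $f_x(w)$, the uniform distribution $\mathcal U$ on $\mathcal X$, and the constants below. The assumptions are those of Siam et al., whose $d_w$ is our $d$.

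**Assumption 1 (Realizability).** We have $f_0(x)=f_x(w^*)$ for some $w^*\in\mathcal W\subseteq[0,1]^d$.

**Assumption 2 (Smoothness).** For every $x$, we have $|f_x|\le C_f$, $\|\nabla f_x\|\le C_g$ and $\|\nabla^2f_x\|\le C_h$.

Derivatives are taken in $w$. We read these bounds as holding on the convex hull of $\mathcal W$, as the Taylor expansions of Siam et al. also require.

**Assumption 3 (Growth).** For some $\mu,\tau>0$ and $\gamma\in(0,2)$, every $w\in\mathcal W$ satisfies
$$L(w):=\mathbb E_{x\sim\mathcal U}\big(f_x(w)-f_x(w^*)\big)^2\ge\min\Big\{\frac\mu2\|w-w^*\|^2,\ \frac\tau2\|w-w^*\|^\gamma\Big\}.$$

Siam et al. further assume local self-concordance: near $w^*$, the Hessian of $L$ stays within a prescribed constant factor of $\nabla^2L(w^*)$. Our upper bounds do not need this, and our hard instances satisfy it.

Call a class *normalized* if $\mathcal W=[0,1]^d$ and the assumptions hold with
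$$C_f=C_g=C_h=\tau=\gamma=1,\qquad\mu=1/(16d).$$
This is the best possible conditioning up to a constant. Indeed, $\operatorname{tr}\nabla^2L(w^*)\le2C_g^2$, so $\mu\le2C_g^2/d$ whenever $w^*$ is an interior point.

## 4 Q-NLB-OE Algorithm

The algorithm takes a radius $r>0$, which sets the accuracy of the regression. Define
$$\Lambda=\Big(1+\frac{C_hr^2T}{d\log T}\Big)^{d/(d+2)},\qquad h=3r\Lambda^{-1/d}.\tag{1}$$
A set is *$h$-separated* if its pairwise distances exceed $h$. A *design* is a finitely supported distribution on actions. The designs below come from Lemma 9 and have $O(d)$ support points.

**Algorithm 1: Q-NLB-OE**

1. Obtain $\hat w_0$ from Algorithm 2 with inputs $(r,\delta)$.
2. Starting from $c_1=\hat w_0$, choose a maximal $h$-separated set $c_1,\dots,c_K$ in $\{w\in\mathcal W:\|w-\hat w_0\|\le r\}$. Give model $k$ the features $\phi_k(x)=(f_x(c_k),\nabla f_x(c_k))\in\mathbb R^D$, where $D=d+1$. Put $\zeta=C_hh^2/2$.
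3. Set $(A_k,U_k,\Delta_k)=(\mathcal X,1,1)$ for all $k$, and set $\Delta_{\min}=\max\{88\sqrt D\,\zeta,\,1/T\}$.
4. Repeat the following stage until the horizon ends. If no model survives, play arbitrarily.
   - (a) Select a surviving model $k$ with the largest $U_k$. Put $\eta=\Delta_k/(88\sqrt D)$, and let $\pi$ be the design of Lemma 9(b) for $\phi_k$ on $A_k$.
   - (b) For each $x\in\operatorname{supp}\pi$, and for $j=0,1,\dots,\lceil\log_2(1/\eta)\rceil$, set $y_x\leftarrow\mathsf{QME}(x,2^{-j},\delta')$. As soon as $y_x+2^{-j}<U_k-\Delta_k$, discard model $k$ and end the stage.
   - (c) If $\Delta_k\le\Delta_{\min}$, play one point of $\operatorname{supp}\pi$ in all remaining rounds.
   - (d) Otherwise, let $\hat\theta$ minimize $\|y-\phi_k^\top\theta\|_\pi$. Put $\hat f=\phi_k^\top\hat\theta$ and $b=\sup_{A_k}\hat f$. Update simultaneously
   $$A_k\leftarrow\{x\in A_k:\hat f(x)\ge b-\Delta_k/4\},\qquad U_k\leftarrow b+\Delta_k/8,\qquad\Delta_k\leftarrow\Delta_k/2.$$

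Here $\delta'=\delta/Q$, where $Q=4K(D+1)(2+\log_2T)\big(2+\log_2(176\sqrt D\,T)\big)$.

Model $k$ claims that $x^*\in A_k$ and that all means on $A_k$ lie in $[U_k-\Delta_k,U_k]$. Step 4(b) tests the lower end of this interval at increasing precision, so an action with a large gap is abandoned after few queries.

The regression uses two constants:
$$r_0=\min\Big\{\frac12(\tau/\mu)^{1/(2-\gamma)},\ \frac{\sqrt\mu}{12C_h}\Big\},\qquad\ell_0=\frac{\mu r_0^2}2.$$

**Algorithm 2: Quantum non-linear regression**

1. Let $\mathcal N$ be a maximal $(\sqrt{\ell_0/2}/C_g)$-separated subset of $\mathcal W$. Draw $\lceil8(1+C_f)^4\ell_0^{-2}\log(4|\mathcal N|/\delta)\rceil$ independent actions from $\mathcal U$ and measure one reward for each. Let $w_c$ minimize the empirical squared error over $\mathcal N$.
2. Let $\pi$ be the design of Lemma 9(a) for $\mathcal U$ and the features $g(x)=\nabla f_x(w_c)$. Put $\eta=\min\{1,\sqrt\mu\,r/17\}$. For each $x\in\operatorname{supp}\pi$, set $y_x\leftarrow\mathsf{QME}(x,\eta,\delta/(8d+8))$.
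3. Return any $\hat w_0\in\mathcal W$ with $\|\hat w_0-w_c\|\le r_0$ and $|f_x(\hat w_0)-y_x|\le\eta$ on $\operatorname{supp}\pi$. If there is none, return $w_c$.

## 5 Theoretical Analysis

We state the guarantees for the regression, the regret and the confidence intervals, in that order. All proofs are in the appendices.

### 5.1 Quantum Non-Linear Regression Oracle

**Theorem 2 (Regression).** Under Assumptions 1–3, Algorithm 2 returns $\hat w_0$ with $\|\hat w_0-w^*\|\le r$ with probability at least $1-\delta$. It makes at most
$$B\log\frac2\delta+\frac{Cd}{\sqrt\mu\,r}\log\frac{2d}\delta$$
queries, where $B=C(1+C_f)^4\,d\,(1+\ell_0^{-2})\log\big(2+C_g\sqrt{d/\ell_0}\big)$ does not depend on $r$ or $T$.

*Remark.* Siam et al. argue through quantum fast-forwarding that a regression oracle with a $1/r$ rate exists, and they leave its construction open. Algorithm 2 attains this rate in query complexity using mean estimation alone. We do not rely on their oracle.

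### 5.2 Regret Analysis

**Theorem 3 (Cumulative regret of Q-NLB-OE).** Suppose Assumptions 1–3 hold and Step 1 is free. With probability at least $1-2\delta$,
$$R_T\le C\,d^{3/2}\Lambda\log T\,\log\frac{\Lambda d\log T}\delta.\tag{2}$$
Two choices of $r$ give the following bounds, each with the same probability.

(a) *Free initialization.* Take $r^2=d\log T/(C_hT)$. Then Step 1 makes at most $B\log\frac2\delta+C\sqrt{\frac{dC_hT}{\mu\log T}}\log\frac{2d}\delta$ queries, and
$$R_T=O\Big(d^{3/2}\log T\,\log\frac{d\log T}\delta\Big).$$

(b) *Every query charged.* Take $r=\sqrt{d/\mu}\,(dC_hT/\mu)^{-d/(3d+2)}$. Then the regret, including Step 1, is
$$R_T=\tilde O\Big(\sqrt d\,\big(dC_hT/\mu\big)^{\frac d{3d+2}}+d^{3/2}+B\Big).$$

*Remark.* Part (a) improves the main theorem of Siam et al. by a factor $\sqrt{d\log T}$ in their own accounting, and it is likewise free of the input dimension. The gain does not depend on our regression, because (2) holds for any $\hat w_0\in\mathcal W$ within $r$ of $w^*$. For fixed $C_h$ and $\delta$, the estimate they use has $r^2=O(d\log T/T)$, which also gives $\Lambda=O(1)$.

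Next we show that these rates are optimal. Let $\mathfrak R(d,T,n)$ be the supremum, over normalized classes, of the minimax expected regret with $n$ free queries. Define
$$\Psi(N)=d^{3/2}\Big(\frac{d^2T}{N^2}\Big)^{\frac d{d+2}},\qquad N_*=d^{\frac{7d+6}{6d+4}}\,T^{\frac d{3d+2}}.$$
The function $\Psi$ is decreasing and $\Psi(N_*)=N_*$. The ratio of $N_*$ to $d^{7/6}T^{d/(3d+2)}$ lies in $[1,1.1]$.

**Theorem 4 (Minimax regret).** Let $d\ge1$, $T\ge Cd^{13}$ and $0\le n\le d\sqrt T$. Put
$$\Phi=\Psi(\max\{n,N_*\})\asymp\min\Big\{d^{7/6}\,T^{\frac d{3d+2}},\ \ d^{3/2}\Big(\frac{d^2T}{n^2}\Big)^{\frac d{d+2}}\Big\}.$$
Then
$$\frac{c\,\Phi}{\sqrt{\min\{d,\log T\}}}\ \le\ \mathfrak R(d,T,n)\ \le\ C\,\Phi\log^3T.$$
The lower bound on $R_T$ also holds with probability at least $3/4$. It holds for a class with finitely many actions whose loss $L$ is globally strongly convex and locally self-concordant.

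*Remark.* For fixed $d$ and $n=0$, the regret is $\Omega(T^{d/(3d+2)})$. Regret $T^{o(1)}$ requires $n\ge T^{1/2-o(1)}$ free queries, even if they are superposed. So no better regression can remove the initialization cost of Q-NLB-UCB. As usual for minimax bounds, the hard class depends on $T$, while the constants in the assumptions do not.

*Remark.* We have $\Phi\ge d^{3/2}$ throughout the stated range. Hence the power of $d$ in Theorem 3(a) cannot be lowered even with $d\sqrt T$ free queries.

**Proof Sketch.** Fix $d$ and ignore logarithms. Spending $N$ queries locates $w^*$ within $1/N$. This region splits into $K$ cells of radius $h=N^{-1}K^{-1/d}$, and linearizing on a cell has error $h^2$. The regret is then $N+K+Th^2$, which is smallest at $N=K=T^{d/(3d+2)}$. For the lower bound, we give each cell its own action, whose mean rises by $h^2$ only when $w^*$ is in that cell. The learner must pay to locate the cell, pay to test the cells one at a time, or lose $h^2$ in most rounds.

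Additional smoothness lowers the exponent, but no finite amount brings it to zero.

**Theorem 5 (Smoother classes).** Fix $d$ and let $n=0$. Implied constants may depend on $d,k,A,\rho$.

(a) Fix $k\ge2$. Over normalized classes whose partial derivatives of orders up to $k$ are bounded by $1$, the minimax regret is $\tilde\Theta\big(T^{d/((k+1)d+k)}\big)$.

(b) Suppose Assumption 1 holds. Suppose also that $|\partial_u^kf_x|\le A\,k!\,\rho^{-k}$ on the convex hull of $\mathcal W$, for all $x$, all $k\ge0$ and all unit vectors $u$. Then, without Assumption 3, regret $O\big((\log T)^{3d/2+1}\log(\log T/\delta)\big)$ is attainable with probability $1-\delta$.

By Cauchy's estimates, part (b) covers any fixed sigmoid network on bounded inputs.

### 5.3 Confidence Analysis

Steps 3–4 of Algorithm 1 make sense for arbitrary bounded feature maps $\phi_1,\dots,\phi_K:\mathcal X\to\mathbb R^D$. They need only one accurate model:
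$$\sup_x|f_0(x)-\phi_{k^*}(x)^\top\theta^*|\le\zeta\quad\text{for some }k^*\text{ and }\theta^*.\tag{3}$$

**Lemma 6 (Confidence intervals).** Assume (3). With probability at least $1-\delta$, every $\mathsf{QME}$ call in Step 4 meets its accuracy. On this event, model $k^*$ is never discarded, and at every stage
$$x^*\in A_{k^*},\qquad U_{k^*}-\Delta_{k^*}\le f_0\le U_{k^*}\ \text{ on }A_{k^*}.$$

**Lemma 7 (Regret with many models).** On the event of Lemma 6, Steps 3–4 have regret at most
$$C\Big(KD^{3/2}\log T\,\log\frac{KD\log T}\delta+\sqrt D\,\zeta T\Big).$$

## 6 Conclusion

With free initialization, smooth parametric quantum bandits admit regret $O(d^{3/2}\log T\log(d\log T))$. With every query charged, the quantum advantage in the worst case is polynomial, and the optimal exponent is $d/(3d+2)$. Two questions remain open. One is to close the logarithmic gap in Theorem 4. The other is to find classes for which the regression and design steps can be computed efficiently.

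## References

- Batson, J.; Spielman, D.; Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; de Wolf, R. 2001. Quantum lower bounds by polynomials. *J. ACM*.
- Bennett, C.; Bernstein, E.; Brassard, G.; Vazirani, U. 1997. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*
- Dai, Z.; et al. 2023. Quantum Bayesian optimization. *NeurIPS*.
- Du, S.; Kakade, S.; Wang, R.; Yang, L. 2020. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Farhi, E.; Goldstone, J.; Gutmann, S.; Sipser, M. 1999. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Phys. Rev. A*.
- Hikima, Y.; et al. 2024. Quantum kernelized bandits. *UAI*.
- Hou, Y.; Zhong, Z.; Tan, V. 2026. On the benefits of free exploration for regret minimization in multi-armed bandits. arXiv:2605.25789.
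- Kiefer, J.; Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canad. J. Math.*
- Lattimore, T.; Szepesvári, C.; Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Liu, C.; Wang, Y.-X. 2023. Global optimization with parametric function approximation. *ICML*.
- Liu, M.; Li, Z.; Lui, J. 2026a. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319.
- Liu, M.; Li, Z.; Lui, J. 2026b. Regret bounds for quantum linear bandits. arXiv:2611.15237.
- Liu, Y.; Wang, Y.; Singh, A. 2021. Smooth bandit optimization: generalization to Hölder space. *AISTATS*.
- Montanaro, A. 2015. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*.
- Munos, R. 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*.
- Pacchiano, A.; Dann, C.; Gentile, C.; Bartlett, P. 2020. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.
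- Senge, S. 2026. LAIF: Autoresearch for the rest of us. arXiv:2612.01141.
- Siam, Z. S.; Guan, C.; Liu, C. 2025. Quantum non-linear bandit optimization. arXiv:2503.03023.
- Wan, Z.; Zhang, Z.; Li, T.; Zhang, J.; Sun, X. 2023. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*.
- Yi, B.; Kang, Y.; Li, Y. 2026. Quantum Lipschitz bandits. *AAAI*.

## Appendix A: Auxiliary Lemmas

**Lemma 8 (Packing).** A maximal $h$-separated subset of a set $S$ has a point within $h$ of every point of $S$. If $S$ lies in a ball of radius $r$ in $\mathbb R^d$, the subset has at most $(1+2r/h)^d$ points. A maximal $2h$-separated subset of $[0,1]^s$ has at least $(\sqrt s/(9h))^s$ points.

*Proof.* The first claim follows from maximality. For the second, the balls of radius $h/2$ around the points are disjoint and lie in a ball of radius $r+h/2$. For the third, the balls of radius $2h$ cover the cube, and each has volume at most $(2h)^s(2\pi e/s)^{s/2}\le(9h/\sqrt s)^s$. ∎

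The next lemma uses two published results.

- *Kiefer and Wolfowitz (1960).* A nonempty compact set $S\subset\mathbb R^D$ carries a finitely supported distribution $\nu$ such that $\max_{z\in S}(z^\top\theta)^2\le D\,\mathbb E_{z\sim\nu}(z^\top\theta)^2$ for all $\theta$.
- *Batson, Spielman and Srivastava (2012).* For finitely many $z_i\in\mathbb R^m$, there are weights $s_i\ge0$, at most $4m$ of them nonzero, such that $\sum z_iz_i^\top\preceq\sum s_iz_iz_i^\top\preceq9\sum z_iz_i^\top$.

**Lemma 9 (Small designs).** Let $\phi:\mathcal X\to\mathbb R^D$ be bounded.

(a) For every distribution $\nu$, there is a design $\pi$ on at most $4(D+1)$ points with $\|\phi^\top\theta\|_\nu\le3\|\phi^\top\theta\|_\pi$ for all $\theta$.

(b) For every nonempty $A\subseteq\mathcal X$, there is a design $\pi$ on at most $4(D+1)$ points of $A$ with $\sup_A|\phi^\top\theta|\le5\sqrt D\,\|\phi^\top\theta\|_\pi$ for all $\theta$.

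*Proof.* (a) The matrix $\mathbb E_\nu\phi\phi^\top$ lies in the convex hull of the matrices $\phi(x)\phi(x)^\top$, so we may assume that $\nu$ is finitely supported. Apply the second result to the vectors $\sqrt{\nu(x)}\,(1,\phi(x))$. The first coordinate gives $1\le\sum_xs_x\nu(x)\le9$. Hence $\pi(x)\propto s_x\nu(x)$ satisfies $\mathbb E_\pi\phi\phi^\top\succeq\frac19\mathbb E_\nu\phi\phi^\top$.

(b) Apply the first result to the closure of $\phi(A)$. The second-moment matrix of $\nu$ is positive definite on the span of $\phi(A)$. We can therefore move the support points slightly, into $\phi(A)$, at the cost of replacing $D$ by $2D$. Now sparsify as in (a), and use $\sqrt{18D}\le5\sqrt D$. ∎

A trigonometric polynomial in $\theta\in\mathbb R^s$ has degree at most $q$ if it is a linear combination of the functions $e^{i\omega^\top\theta}$ with $\omega\in\mathbb Z^s$ and $\|\omega\|_1\le q$. Let $F_q$ be the number of these frequencies. Then
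$$F_q\le2^s\binom{q+s}s\le\Big(\frac{2e(q+s)}s\Big)^s.\tag{4}$$

**Lemma 10 (Guessing an index or a label).** Fix $\theta^1,\dots,\theta^J\in\mathbb R^s$. Consider quantum algorithms that make at most $q$ queries, each a unitary whose entries have degree at most one in $\theta$. Let $\theta=\theta^j$ for a uniformly random $j$.

(a) Every such algorithm outputs $j$ with probability at most $F_q/J$.

(b) For every $M$, there is a map $H:[J]\to[M]$ such that every such algorithm outputs $H(j)$ with probability at most $1/M+\sqrt{F_{2q}/J}$.

*Proof.* Purify the algorithm and defer its measurements. By induction on the queries, the final state has the form $\psi(\theta)=\sum_{\|\omega\|_1\le q}e^{i\omega^\top\theta}\psi_\omega$.

(a) Let $\Pi$ project onto the span of the $\psi_\omega$, and let $(E_j)$ be the final measurement. Then
$$\sum_j\langle\psi(\theta^j)|E_j|\psi(\theta^j)\rangle\le\sum_j\operatorname{tr}(E_j\Pi)\le F_q.$$

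(b) Let $P_a\in\mathbb R^J$ list the probabilities of output $a\in[M]$ at $\theta^1,\dots,\theta^J$. These are values of a real trigonometric polynomial of degree at most $2q$. So $P_a$ lies in a subspace $V$ of dimension at most $F_{2q}$ that does not depend on the algorithm. Let $\Pi_V$ be the orthogonal projection onto $V$.

Draw $H$ uniformly at random, and put $\xi_a(j)=\mathbf 1[H(j)=a]-1/M$. The coordinates of $\xi_a$ are independent and centered, with variance at most $1/M$. Thus $\mathbb E\sum_a\|\Pi_V\xi_a\|^2\le F_{2q}$. Fix an $H$ for which this sum is at most $F_{2q}$.

Every algorithm has $\sum_a\|P_a\|^2\le J$. By Cauchy–Schwarz, its success probability is
$$\frac1M+\frac1J\sum_a\langle P_a,\Pi_V\xi_a\rangle\le\frac1M+\sqrt{F_{2q}/J}.\qquad∎$$

## Appendix B: Full Proofs

### B.1 Quantum Non-Linear Regression Oracle

**Proof of Theorem 2.** The expected squared error of $w$ on one sample is $L(w)$ plus a term independent of $w$. Each squared error lies in $[0,(1+C_f)^2]$. By Hoeffding's inequality, with probability $1-\delta/2$ all empirical errors on $\mathcal N$ are within $\ell_0/4$ of their expectations.

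Some point of $\mathcal N$ is within $\sqrt{\ell_0/2}/C_g$ of $w^*$, so it has $L\le\ell_0/2$. Therefore $L(w_c)\le\ell_0$. The lower bound in Assumption 3 is strictly increasing in $\|w-w^*\|$, and it equals its quadratic term up to distance $2r_0$. It follows that $\|w_c-w^*\|\le r_0$.

With conditional probability $1-\delta/2$, all estimates in Step 2 are accurate. Then $w^*$ is feasible in Step 3. Put $u=\hat w_0-w^*$ and $e(x)=f_x(\hat w_0)-f_x(w^*)$, so that $\|u\|\le2r_0$ and $\|e\|_\pi\le2\eta$. The segment from $w^*$ to $\hat w_0$ stays within $r_0$ of $w_c$, so
$$|e(x)-g(x)^\top u|\le C_hr_0\|u\|\quad\text{for all }x.$$
Assumption 3 and Lemma 9(a) now give
$$\sqrt{\mu/2}\,\|u\|\le\|e\|_{\mathcal U}\le3\|g^\top u\|_\pi+C_hr_0\|u\|\le6\eta+4C_hr_0\|u\|\le6\eta+\frac{\sqrt\mu}3\|u\|.$$
Hence $\|u\|\le17\eta/\sqrt\mu\le r$.

By Lemma 8, $\log|\mathcal N|\le d\log(1+2C_g\sqrt{2d/\ell_0})$. Step 2 makes $O(d\eta^{-1}\log(2d/\delta))$ queries. If $\eta=1$, it needs no queries, since $y_x=1/2$ is then accurate. Adding the two steps gives the stated count. ∎

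### B.2 Regret Analysis

**Proof of Lemma 7.** Consider a stage that selects model $k$. By Lemma 6, $U_k\ge U_{k^*}\ge f^*$.

Fix a support point $x$, and let $j$ be the last index started for it in Step 4(b). If $j\ge1$, the test at index $j-1$ was passed, so $f_0(x)+2\cdot2^{-(j-1)}\ge U_k-\Delta_k$. Therefore
$$f^*-f_0(x)\le\Delta_k+4\cdot2^{-j}.$$
This also holds for $j=0$, because gaps are at most $1$.

The stage makes at most $C_12^{j+1}\log(1/\delta')$ queries to $x$. Since $2^j\Delta_k\le2\Delta_k/\eta=176\sqrt D$, their regret is at most
$$2C_1(176\sqrt D+4)\log(1/\delta').$$
This bound does not require model $k$ to be accurate.

A stage has at most $4(D+1)$ support points. Each model is selected at most $2+\log_2T$ times, since each selection halves its width, discards it, or ends the search. Also, $\log(1/\delta')=O(\log(KD\log T/\delta))$. Multiplying these bounds gives the first term of the lemma.

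The action used in Step 4(c) passed its final test, so its gap is at most $\Delta_k+2\eta\le2\Delta_{\min}$. Playing it costs at most $2+176\sqrt D\,\zeta T$. ∎

**Proof of Theorem 3.** By Theorem 2, $\|\hat w_0-w^*\|\le r$ with probability $1-\delta$. In that case some center $c_{k^*}$ is within $h$ of $w^*$. Taylor's theorem gives (3) with $\theta^*=(1,w^*-c_{k^*})$.

If $h\ge r$, then $K=1$. Otherwise $K\le(3r/h)^d=\Lambda$ by Lemma 8. By (1), $C_hr^2T\le d\Lambda^{(d+2)/d}\log T$, so
$$\zeta T=\tfrac92C_hr^2T\Lambda^{-2/d}\le\tfrac92\,d\Lambda\log T.$$
Lemma 7 now gives (2).

In part (a), $\Lambda\le2$, and the query count follows from Theorem 2.

In part (b), put $S=dC_hT/\mu$ and $N=\sqrt d\,S^{d/(3d+2)}$. Then $d/(\sqrt\mu\,r)=N$. So Step 1 takes $\tilde O(B+N)$ rounds, each with regret at most $1$. Moreover, $C_hr^2T/d=S^{(d+2)/(3d+2)}/d$, which gives
$$d^{3/2}\Lambda\le d^{3/2}+d^{2/(d+2)}N\le d^{3/2}+2N.$$
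Applying (2) to the remaining rounds completes the proof. ∎

**Proof of the upper bound in Theorem 4.** Take $\delta=1/T$, so that failures add at most $2$ to the expected regret. For a normalized class, $\ell_0\asymp d^{-2}$ and $B=O(d^5\log(2d))$. The condition $T\ge Cd^{13}$ implies $cd^{11/2}\le N_*\le d\sqrt T$. Hence $B=O(N_*)$ and $\Phi\ge\Psi(d\sqrt T)=d^{3/2}$.

The regression therefore makes at most $C_2(N_*+d^{3/2}/r)\log T$ queries, for a universal $C_2\ge1$. Set
$$N=\max\{n,\,2C_2N_*\log T\},\qquad r=2C_2d^{3/2}\log T/N,$$
so that it makes at most $N$ queries.

If $N=n$, these queries are free. Otherwise $N=2C_2N_*\log T$ and $\Phi\ge\Psi(N)\ge N_*/(2C_2\log T)^2$, so charging all of them costs $O(\Phi\log^3T)$.

In both cases, (1) gives $d^{3/2}\Lambda\le d^{3/2}+O(\Psi(N)\log T)=O(\Phi\log T)$. By (2), the remaining regret is $O(\Phi\log^3T)$. ∎

### B.3 Confidence Analysis

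**Proof of Lemma 6.** Each model is selected at most $2+\log_2T$ times, and its width is always at least $1/(2T)$. So Step 4 makes at most $Q$ calls. Conditionally on the past, each call fails with probability at most $\delta/Q$. A union bound gives the first claim.

Suppose all calls are accurate, and drop the index $k^*$. The invariant holds initially. While it holds, every tested action satisfies $y_x+2^{-j}\ge f_0(x)\ge U-\Delta$, so the model is not discarded.

In Step 4(d) we have $\Delta>\Delta_{\min}$, so $\zeta\le\eta$. Least squares is an orthogonal projection in $L^2(\pi)$, and hence
$$\|\phi^\top(\hat\theta-\theta^*)\|_\pi\le\|y-\phi^\top\theta^*\|_\pi\le2\eta.$$
Lemma 9(b) gives $\sup_A|\hat f-f_0|\le10\sqrt D\,\eta+\zeta\le\Delta/8$.

Since $x^*\in A$, it follows that $|b-f^*|\le\Delta/8$. Thus $\hat f(x^*)\ge b-\Delta/4$, so $x^*$ is retained. The new upper bound $U'=b+\Delta/8$ is at least $f^*$. Every retained action has $f_0(x)\ge b-3\Delta/8=U'-\Delta/2$. So the invariant is preserved. ∎

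### B.4 Lower Bound

We now prove the lower bound in Theorem 4.

**Common structure.** There are two kinds of actions. *Probe* $i\in[d]$ has mean $w_i/4$. The *prizes* $a\in[M]$ will have mean functions with values in $[0,1]$ and with gradient and Hessian norms at most $1$. Rewards are Bernoulli, and $\mathcal O_x$ is the one-qubit rotation by the angle $\arcsin\sqrt{f_0(x)}$.

We include the same large number of identical copies of each probe, so that the prizes have arbitrarily small mass $\xi\le1/2$ under $\mathcal U$. For all $w,w^*\in[0,1]^d$,
$$L(w)\ge\frac{1-\xi}{16d}\|w-w^*\|^2,\qquad\Big\|\nabla^2L(w)-\frac{1-\xi}{8d}I\Big\|\le4\xi.$$
So the class is normalized. For small $\xi$, the loss is also globally strongly convex and locally self-concordant.

Each of our two constructions provides a gap $\Delta>0$, parameters $w^1,\dots,w^J$, labels $H:[J]\to[M]$, and *reference environments* $\bar E_1,\dots,\bar E_J$. In a reference environment, every prize has mean $1/2$. These environments serve only the analysis and need not belong to the class. For an integer $N\ge\max\{n,1\}$, we will verify four properties.

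- **(H1)** Under $w^j$, prize $H(j)$ has mean $1/2+\Delta$, and all other prizes have mean $1/2$.
- **(H2)** Each oracle under $w^j$ is within $2\Delta$, in operator norm, of the corresponding oracle in $\bar E_j$.
- **(H3)** For uniform $j$, any algorithm making $2N$ superposed queries to $\bar E_j$ outputs $H(j)$ with probability at most $p$, where $p(1+T\Delta)\le1/256$.
- **(H4)** $N\Delta\le1/64$.

**Lemma 11 (From guessing to regret).** Under (H1)–(H4), for every learner there is a $j$ such that, under $w^j$,
$$\Pr\big[R_T\ge\tfrac14\min\{N,T\Delta\}\big]\ge3/4.$$

*Proof.* Let $m=\lfloor\min\{1/(32\Delta),T/2\}\rfloor$. Count selections in the $T$ charged rounds only. Let $G_j$ be the event that the learner selects prize $H(j)$ for the $(m+1)$-st time, having selected probes at most $N$ times until then. Write $\mathbb P_j$ and $\bar{\mathbb P}_j$ for probabilities under $w^j$ and $\bar E_j$.

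*Step 1: $G_j$ is unlikely in the reference environment.* Simulate the learner until it selects a probe for the $(N+1)$-st time or the horizon ends, and do not execute that last probe. Prize rounds need no query, since all prize oracles equal the known rotation by $\pi/4$. So the simulation makes at most $n+N\le2N$ queries.

Output a uniformly random prize among those selected more than $m$ times, or any prize if there is none. There are at most $T/(m+1)\le32(1+T\Delta)$ such prizes, and on $G_j$ they include $H(j)$. By (H3),
$$\frac1J\sum_j\bar{\mathbb P}_j(G_j)\le32(1+T\Delta)\,p\le\frac18.$$

*Step 2: change of environment.* Fix $j$. Stop the learner just before it executes its $(N+1)$-st probe round or its $(m+1)$-st round on prize $H(j)$. The stopped run determines whether $G_j$ occurs.

By (H1), queries to the other prizes are the same fixed gates in both environments. At most $n+N+m$ other queries are made. The computation between two consecutive such queries, including its measurements and classical records, is a channel common to both environments. Pad the run with idle queries so that there are exactly $n+N+m$.

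By (H2), changing one of these queries from one environment to the other moves the state by at most $2\Delta$ in trace distance. This includes controlled and superposed queries, which are block diagonal. Channels do not increase trace distance, so
$$|\mathbb P_j(G_j)-\bar{\mathbb P}_j(G_j)|\le2\Delta(2N+m)\le\frac18.$$
Together with Step 1, this shows that some $j$ has $\mathbb P_j(G_j)\le1/4$.

*Step 3: regret.* Suppose $G_j$ fails under $w^j$. If probes are selected more than $N$ times, the regret is at least $N/4$, since each probe has gap at least $1/4$. Otherwise prize $H(j)$ is selected at most $m\le T/2$ times, and the regret is at least $T\Delta/2$. ∎

**Choice of scales.** Let $\varepsilon>0$ be a sufficiently small universal constant. Set
$$N=\lceil\max\{n,N_*\}\rceil,\qquad Z=\frac{d^2T}{N^2},\qquad h^2=\frac{\varepsilon^2\,\Psi(N)}{\sqrt d\,T}.$$
Then $d\le N\le2d\sqrt T$, $Z\ge1/4$, $\Phi/4\le\Psi(N)\le N_*$ and $h\le\varepsilon$. Substituting the definition of $\Psi$ gives
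$$Nh/d^{3/2}=\varepsilon Z^{-1/(d+2)}\le2\varepsilon.\tag{5}$$

Both constructions will have $T\Delta\le\varepsilon^2\Psi(N)$. Hence $T\Delta\le N$ and $\Delta\le\varepsilon^2$. Property (H4) follows, because
$$N\Delta\le2d\sqrt T\cdot1.1\,\varepsilon^2d^{7/6}T^{-2/3}=2.2\,\varepsilon^2(d^{13}/T)^{1/6}\le1/64.$$

Both constructions use a maximal $2h$-separated set $u^1,\dots,u^J$ in $[0,1]^s$, for some $s\le d$. In $\bar E_j$, the first $s$ probes have means $u^j_i/4$, and any other probes have mean $1/8$. A superposed query to $\bar E_j$ has entries of degree at most one in the first $s$ probe angles, so Lemma 10 applies with $q=2N$. Lemma 8 and (4) give
$$\frac{F_{2N}}J\le\frac{F_{4N}}J\le\Big(\frac{28N}s\cdot\frac{9h}{\sqrt s}\Big)^s=\Big(\frac{252\,Nh}{s^{3/2}}\Big)^s.\tag{6}$$

Finally, define the bumps
$$\varphi_j(u)=\big(1-\|u-u^j\|^2/h^2\big)_+^3.$$
They are twice continuously differentiable and have disjoint supports. Differentiation gives $\|\nabla\varphi_j\|\le2/h$ and $\|\nabla^2\varphi_j\|\le6/h^2$. So if all $|b_j|\le h^2/6$, the function $\beta=\sum_jb_j\varphi_j$ satisfies
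$$|\beta|\le h^2/6,\qquad\|\nabla\beta\|\le h/3,\qquad\|\nabla^2\beta\|\le1.\tag{7}$$

**Construction I, for $d<30\log T$.** Take $s=d$, $M=J$, $H(j)=j$, $w^j=u^j$ and $\Delta=h^2/6$. Prize $a$ has mean
$$f_a(w)=\tfrac12+\Delta\,\varphi_a(w).$$
The required bounds on $f_a$ follow from (7), and (H1) is immediate. The function $\arcsin\sqrt{\cdot}$ is $2$-Lipschitz on $[1/8,7/8]$, which gives (H2).

By Lemma 10(a), (5) and (6), we may take $p=(252\varepsilon)^dZ^{-d/(d+2)}$. Since $T\Delta\le dZ^{d/(d+2)}$ and $Z\ge1/4$,
$$p(1+T\Delta)\le(252\varepsilon)^d(4+d)\le1/256.$$
This proves (H3). Lemma 11 gives regret at least
$$\frac{T\Delta}4=\frac{\varepsilon^2\,\Psi(N)}{24\sqrt d}.$$

**Construction II, for $d\ge30\log T$.** Take $s=\lceil d/2\rceil$ and $s'=d-s\ge d/3$. Write $w=(u,v)\in[0,1]^s\times[0,1]^{s'}$. Let $M=T$, and let $H$ be the map given by Lemma 10(b). This choice is legitimate because the reference environments do not depend on $H$.

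Put $\kappa=5\sqrt{\log T/d}$. There are unit vectors $z_1,\dots,z_T\in\{\pm1/\sqrt{s'}\}^{s'}$ with $|z_a^\top z_{a'}|\le\kappa$ for all $a\ne a'$. Indeed, with random signs a given pair violates this with probability at most $2e^{-s'\kappa^2/2}\le2T^{-4}$, and a union bound applies.

Let $v_0=(\frac12,\dots,\frac12)$, and set
$$\Delta=\frac{h^2}{12\kappa},\qquad t=\arcsin(4\Delta)\le8\Delta,\qquad w^j=\big(u^j,\ v_0+tz_{H(j)}\big).$$
Prize $a$ has mean
$$f_a(u,v)=\frac12+\frac14\sin\big(z_a^\top(v-v_0)\big)-\sum_{j:\,H(j)\ne a}\frac14\sin\big(t\,z_a^\top z_{H(j)}\big)\,\varphi_j(u).$$

Each coefficient in the sum has absolute value at most $t\kappa/4\le h^2/6$. By (7), $f_a$ takes values in $[0,1]$ and has gradient norm at most $1$. Its Hessian is block diagonal, with blocks of norm at most $1$ and $1/4$.

At $w^j$, the $j$-th bump cancels the sine term of every prize $a\ne H(j)$. Prize $H(j)$ has mean $\frac12+\frac14\sin t=\frac12+\Delta$. This proves (H1).

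Under $w^j$, the last $s'$ probes have means within $t/(4\sqrt{s'})\le\Delta$ of $1/8$. For small $\varepsilon$ these means exceed $1/10$, and $\arcsin\sqrt{\cdot}$ is $2$-Lipschitz on $[1/10,9/10]$ as well. This proves (H2).

By (5), (6) and $s\ge d/2$,
$$F_{4N}/J\le\big(252\cdot2^{5/2}\varepsilon\big)^s\le e^{-d}\le T^{-2}.$$
So Lemma 10(b) allows $p=2/T$, and $p(1+T\Delta)=2/T+2\Delta\le1/256$. This proves (H3). Lemma 11 gives regret at least
$$\frac{T\Delta}4=\frac{\varepsilon^2\,\Psi(N)}{240\sqrt{\log T}}.$$

Since $\Psi(N)\ge\Phi/4$, the two constructions together prove the lower bound in Theorem 4. ∎

### B.5 Smoother Classes

**Proof of Theorem 5.** (a) Put $N=\lceil T^{d/((k+1)d+k)}\rceil$ and $h_0=N^{-1-1/d}$. Then $Th_0^k\le N$ and $Th_0^k=\Theta(N)$.

For the upper bound, run Algorithm 2 with $r=1/N$ and $\delta=1/T$, at cost $\tilde O(N)$. By Lemma 8, the parameters within $r$ of its output are covered by $K=O(N)$ balls of radius $h_0$ centered in $\mathcal W$. At each center, use the Taylor coefficients of $f_x$ of order less than $k$ as features. Then (3) holds with $D=O(1)$ and $\zeta=O(h_0^k)$, and Lemma 7 gives regret $\tilde O(N)$.

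For the lower bound, use Construction I with this $N$, with $h=\varepsilon h_0$, and with exponent $k+1$ in place of $3$ in the bumps. Let $\Delta=c'h^k$, where $c'=c'(d,k)\le1$ is small enough for all the derivative bounds to hold. Properties (H1) and (H2) hold as before. For large $T$ we have $N\ge d$, so (6) allows $p=(252\varepsilon)^d/N$. Since $T\Delta\le N$, (H3) holds. Also $N\Delta\le N^2/T\to0$, which gives (H4). Lemma 11 yields regret $\Omega(T\Delta)=\Omega(N)$.

(b) Skip the regression, and cover $\mathcal W$ by $K=O(1)$ balls of radius $\rho/2$ centered in $\mathcal W$. At each center, use the Taylor coefficients of order less than $k=\lceil\log_2T\rceil$ as features. They are bounded, and there are $D\le k^d$ of them. The Taylor remainder is at most $A2^{-k}\le A/T$, so (3) holds with $\zeta=A/T$. Lemma 7 gives the stated bound. ∎
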